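# Virtual Rings at Large Amplitudes: Exact Nonlinear Gain and Global Stability in the Delayed Optimal Velocity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers of connected automated vehicles are tuned with stability charts that describe small perturbations. We determine what these charts imply for perturbations of any size. The setting is the optimal velocity model with reaction delay, an arbitrary nondecreasing Lipschitz range policy, and no acceleration limits. If a driver is plant stable at the steepest slope of the range policy, we prove that its worst-case $\mathcal L_2$ gain, over all amplitudes and operating points, equals the peak of the linear frequency response at that slope. This includes string unstable drivers. Consequently, rings converge to uniform flow from every initial condition if their drivers, identical or not, are strictly string stable at their steepest slopes and share an equilibrium speed. We also treat the virtual ring that a connected automated vehicle closes around $N$ identical string unstable drivers, behind a lead vehicle of constant speed. When the drivers cruise at their steepest slope, global convergence holds up to the linear stability limit of the backward gain, asymptotically as $N\to\infty$.

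## 1 Introduction

Stop-and-go traffic can form without any bottleneck, because drivers react with delay and may amplify the speed fluctuations of the vehicle ahead [2, 5]. This amplification is called string instability. It is usually quantified by linearizing a car-following model and evaluating a transfer function, and the outcome is drawn as a stability chart from which control gains are selected [3].

Connectivity lets an automated vehicle respond to the traffic behind it as well [1, 4]. Molnár, Hopka, Upadhyay, Van Nieuwstadt and Orosz [1] call the resulting loop a *virtual ring*. They showed that open chains, physical rings and virtual rings have closely related stability conditions, and they derived the corresponding charts. Their model is nonlinear, while these conditions are linear.

The distinction matters most when a loop is closed. Rings can be bistable: uniform flow withstands small perturbations, yet a large one starts a wave that circulates forever [5–7]. A backward link could bring the same hazard to a straight road. To exclude it, one must know how strongly a nonlinear driver can amplify a large fluctuation. This must be known for string unstable drivers, since they are the reason for traffic control. It must also be known exactly, since any conservative factor is raised to the power $N$ around a loop of $N$ drivers.

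Earlier global results give sufficient conditions. The closest is that of Zhang and Orosz [8], who studied nonlinear chains with delays by Lyapunov–Krasovskii methods. Conditions for convergence or string stability of delay-free nonlinear laws are found in [9–12]. In control theory, the claim that linear stability at every slope implies global stability is Kalman's conjecture. It holds up to order three and fails from order four on [13], so it cannot be taken for granted in a system with delay.

Here we prove an exact result for the delayed optimal velocity model without acceleration limits. Throughout the plant stable region, evaluated at the steepest slope of the range policy, *the worst-case nonlinear gain equals the linear peak gain*. We need no smallness of the perturbation, no convexity of the range policy, and no further restriction on the delay. To our knowledge, this was not known even for string stable drivers. Global results for rings and virtual rings follow from it.

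The proof uses multipliers of Popov and O'Shea–Zames–Falb type [14, 15] and a continuation argument in the manner of Megretski and Rantzer [16]. These tools usually give conservative bounds. The new ingredient is an explicit multiplier that loses nothing for any plant stable parameters. We introduce the models and state the results first, then analyze a vehicle pair, and finally close the loops. The multiplier is constructed in the Appendix.

## 2 Nonlinear Models of Vehicle and Traffic Control

### 2.1 Car-Following Dynamics

Vehicle $n$ follows vehicle $n+1$ on a single lane. Its headway $h_n$ and speed $v_n$ obey

$$
\dot h_n=v_{n+1}-v_n,\qquad \dot v_n(t)=u_n(t-\tau_n),\qquad
u_n=\alpha_n\big(V_n(h_n)-v_n\big)+\beta_n(v_{n+1}-v_n),
\tag{1}
$$

where $\alpha_n>0$, $\beta_n\ge0$ and $\tau_n>0$. The range policy $V_n:\mathbb R\to\mathbb R$ is any nonconstant, nondecreasing, Lipschitz function. Corners and flat parts, such as standstill and free flow, are allowed. Its *steepest slope* is

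$$\kappa_n=\operatorname*{ess\,sup}_h V_n'(h).$$

Initial histories are continuous and otherwise arbitrary. Solutions are unique and exist for all positive times. We drop the index when discussing one vehicle.

In a uniform flow we have $v_n=v^*=V_n(h_n^*)$. We write $\tilde v_n=v_n-v^*$ and $\|f\|_t^2=\int_0^t f^2$.

**Remark 1 – Acceleration limits.** Equation (1) is the model used in [1], with the saturation of the acceleration omitted. Our results apply to the saturated model along motions that do not reach the limits. They make no claim about other motions.

### 2.2 Rings and Virtual Rings

On a *ring* of $N$ vehicles the indices are taken modulo $N$, so $\sum_n h_n$ is constant.

In a *virtual ring*, lead vehicle $1$ travels at a constant speed $v^*\in(0,v_{\max})$, and the human drivers $-1,\dots,-N$ obey (1). Vehicle $0$ is a connected automated vehicle (CAV) that runs the adaptive traffic control of [1]:

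$$
u_0=\alpha_0\big(V_0(h_0)-v_0\big)+\beta_0(v^*-v_0)+\beta_{\rm B}\big(W(v_{-N})-v_0\big).
\tag{2}
$$

Here $\beta_{\rm B}\in\mathbb R$ is the backward gain. The speed policy $W(v)=\min\{\max\{v,0\},v_{\max}\}$ agrees with that of [1] for nonnegative speeds. We assume that every range policy takes the value $v^*$. The uniform flow is called *globally attractive* if $v_n\to v^*$ and $V_n(h_n)\to v^*$ for all $n$ and all initial histories.

### 2.3 Stability Charts

Put $\gamma=\alpha+\beta$ and $k=\alpha\kappa$. Linearization of (1) with slope $\kappa$ gives the link transfer function

$$
T(s)=\frac{A(s)}{D(s)},\qquad A(s)=\beta s+k,\qquad D(s)=s^2{\rm e}^{s\tau}+\gamma s+k .
\tag{3}
$$

We also use $m(s)=s{\rm e}^{s\tau}+\alpha$, which satisfies $D-A=sm$.

A vehicle is called *plant stable* if $D$ has no zero in $\Re s\ge0$. This is the classical region [1, 3, 17]

$$
\gamma\tau<\frac\pi2,\qquad k<\Omega^2\cos(\Omega\tau),\qquad\text{where } \Omega\sin(\Omega\tau)=\gamma,\quad 0<\Omega\tau<\frac\pi2 .
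\tag{4}
$$

Condition (4) persists when the slope is reduced to any positive value.

The *linear peak gain* of a plant stable vehicle is

$$\mu=\max_{\omega\ge0}|T({\rm i}\omega)|\ge T(0)=1 .$$

We have $\mu=1$ exactly when

$$
P(\omega)=\frac{|D({\rm i}\omega)|^2-|A({\rm i}\omega)|^2}{\omega^2}
=\omega^2-2\gamma\omega\sin(\omega\tau)-2k\cos(\omega\tau)+\gamma^2-\beta^2
$$

is nonnegative. A plant stable vehicle is *strictly string stable* if $P>0$ on $[0,\infty)$, and *string unstable* if $\mu>1$. **These terms always refer to the steepest slope.** Finally, set

$$
\delta=\inf_{\omega\ge0}\frac{P(\omega)}{2|m({\rm i}\omega)|^2}\quad\text{if }\mu=1,\qquad \delta=0\quad\text{if }\mu>1 .
$$

Since $P/|m|^2\to1$ at infinity, strict string stability gives $\delta>0$.

## 3 Global Validity of Stability Charts

### 3.1 Vehicle Chains

**Theorem 1 (Exact nonlinear gain).** *Let vehicle $n$ obey (1) and be plant stable. Suppose that it and its leader are in a uniform flow for $t<0$. Then, for every locally square integrable $\tilde v_{n+1}$ and every $t>0$,*

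$$
\mu^{-2}\|\tilde v_n\|_t^2+\delta\,\|v_{n+1}-v_n\|_t^2\le\|\tilde v_{n+1}\|_t^2 .
\tag{5}
$$

*Hence a chain of plant stable vehicles that starts in uniform flow satisfies*

$$
\|\tilde v_{-N}\|_t\le\mu_{-1}\cdots\mu_{-N}\,\|\tilde v_0\|_t .
\tag{6}
$$

*For $N\ge1$ identical vehicles, $\mu^N$ is the smallest constant for which (6) holds for all uniform flows, inputs and times. If $V'(h^*)=\kappa$, it is already the smallest constant for the uniform flow with headway $h^*$.*

Thus, within the plant stable region, the condition $P\ge0$ is necessary and sufficient for $\mathcal L_2$ string stability at all speeds and all amplitudes.

### 3.2 Rings

**Theorem 2 (Rings).**

*(a) Consider a ring of strictly string stable vehicles (1), not necessarily identical, whose range policies have a common value. For every initial history there is a speed $v_\infty$ such that $v_n\to v_\infty$ and $V_n(h_n)\to v_\infty$ for all $n$.*

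*(b) If the vehicles are identical, plant stable and string unstable, then there is a headway at which uniform flow is linearly unstable on all sufficiently large rings.*

Part (b) is the familiar linear statement, included to show that (a) is sharp up to the boundary curves of the chart. For identical plant stable vehicles away from those curves, Theorems 1 and 2 extend the equivalence of ring stability and string stability in [1] to all amplitudes.

**Remark 2 – Bistability.** A ring may still be bistable when its operating point is linearly stable but its steepest slope is string unstable [5]. If the steepest slope is strictly string stable, a persistent wave in the saturated model must reach the acceleration limits at arbitrarily late times.

### 3.3 Virtual Rings

For the CAV, let $\mu_0$ and $m_0$ be the quantities of Sec. 2.3 with $\beta_{\rm B}=0$, and put

$$g=(1+\mu_0)\max_\omega|m_0({\rm i}\omega)|^{-1}.$$

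**Theorem 3 (Virtual rings).** *Consider the virtual ring of Sec. 2.2. Let the drivers, and the CAV with $\beta_{\rm B}=0$, be plant stable.*

*(a) For any $N$ and any mixture of drivers, the uniform flow is globally attractive if*

$$g\,|\beta_{\rm B}|\,(1+\mu_{-1}\cdots\mu_{-N})<1 .$$

*(b) Let the drivers be identical and string unstable, with range policy $V_{\rm H}$, steepest slope $\kappa_{\rm H}$ and peak gain $\mu_{\rm H}$. The peak is attained at a unique frequency $\omega_{\rm H}>0$. Assume that $V_{\rm H}'(h_{\rm H}^*)$ and $V_0'(h_0^*)$ exist and are positive, and define*

$$
\beta_{\rm cr}(N)=\frac{|D_0({\rm i}\omega_{\rm H})|}{\omega_{\rm H}\,\mu_{\rm H}^N},\qquad
D_0(s)=s^2{\rm e}^{s\tau_0}+(\alpha_0+\beta_0)s+\alpha_0V_0'(h_0^*).
\tag{7}
$$

*Then the following hold for each fixed $\lambda$ and all sufficiently large $N$.*

- *(i) If $0<\lambda<1$ and $|\beta_{\rm B}|\le\lambda\beta_{\rm cr}(N)$, the uniform flow is globally attractive.*
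- *(ii) If $\lambda>1$, $|\beta_{\rm B}|=\lambda\beta_{\rm cr}(N)$ and $V_{\rm H}'(h_{\rm H}^*)=\kappa_{\rm H}$, the uniform flow is linearly unstable.*

At the steepest operating point, any interval of bistability below the linear stability limit therefore has vanishing relative width. For range policies that are linear between standstill and free flow, this applies at every cruising speed $0<v^*<v_{\max}$.

**Example 1.** The human drivers of [1] have $\alpha=0.1\,{\rm s}^{-1}$, $\beta=0.6\,{\rm s}^{-1}$ and $\tau=0.8\,{\rm s}$. Their quadratic range policy has $\kappa=1.2\,{\rm s}^{-1}$. Condition (4) holds, and numerical evaluation of (3) gives $\mu\approx1.18$. By Theorem 1, this is the largest possible amplification per driver in model (1), however large the maneuver ahead.

The cruise control parameters of [1] are $\alpha=0.4\,{\rm s}^{-1}$, $\beta=0.5\,{\rm s}^{-1}$, $\kappa=0.6\,{\rm s}^{-1}$ and $\tau=0.6\,{\rm s}$. They satisfy (4), and Lemma 4 in the Appendix, with $\omega_0=0$, gives $P\ge P(0)=0.08\,{\rm s}^{-2}$. Every ring of vehicles (1) with these parameters converges to uniform flow.

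## 4 Dynamics of a Vehicle Pair

We consider one plant stable vehicle and measure time in units of its delay, so that $\tau=1$. This leaves $\mu$ and $\delta$ unchanged. In this section $h$, $v$ and $w$ denote the perturbations of its headway, its speed and its leader's speed. Define

$$Y(h)=\alpha\big(V(h^*+h)-v^*\big),\qquad Z(h)=kh-Y(h).$$

Both functions are nondecreasing, are $k$-Lipschitz, and vanish at zero. The upper bounds below use nothing else about $V$. Allowing an extra term $d$ in the commanded acceleration, (1) becomes

$$
\dot h=w-v,\qquad \dot v(\cdot+1)+\alpha v=Y(h)+\beta\dot h+d .
\tag{8}
$$

A solution *starts from rest* if (8) holds on $\mathbb R$ and all signals vanish for $t<0$.

The equation $\dot x(t)=-a\,x(t-1)$ is exponentially stable for $0<a<\pi/2$ [18]. By (4), both $1/m$ and $1/(m+\beta)$ are therefore stable causal filters. This lets us remove $d$. For a solution starting from rest, put $e=m^{-1}d$. Then

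$$
(h,\;v-e)\ \text{ solves (8) with input } w-e \text{ and with } d=0 .
\tag{9}
$$

### 4.1 Frequency Domain Inequality

We use multipliers of the form

$$
M(s)=\frac{s\,p(s)}{r(s)},\qquad p(s)=p_0-p_1s,\qquad r(s)=s+\alpha p(s),\qquad p_0>0,\quad p_1\in\mathbb R .
\tag{10}
$$

On the imaginary axis $r\neq0$ and $\Re M=p_0\omega^2/|r|^2$. The first lemma is the classical multiplier inequality [14, 15] in the form we need. Hats denote Fourier transforms.

**Lemma 1.** *If $h,\dot h\in\mathcal L_2(\mathbb R)$, then the signals $Y=Y(h(t))$ and $Z=Z(h(t))$ satisfy*

$$\int_{\mathbb R}\Re\big(\overline{\hat Y}\,M({\rm i}\omega)\,\hat Z\big)\,{\rm d}\omega\ge0$$

*for every multiplier (10).*

*Proof.* Let $\Psi(h)=\int_0^hY\,{\rm d}Z$, so that $0\le\Psi\le k^2h^2/2$. We have $\int Y\dot Z\,{\rm d}t=\int\dot\Psi\,{\rm d}t=0$, so a real multiple of $s$ in $M$ contributes nothing. Monotonicity gives

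$$Y(h_1)\big(Z(h_1)-Z(h_2)\big)\ge\Psi(h_1)-\Psi(h_2)$$

for all $h_1,h_2$. Thus $\int Y(t)\big(Z(t)-Z(t-t')\big)\,{\rm d}t\ge0$ for every real shift $t'$.

Let $r_1=1-\alpha p_1$. If $r_1\ne0$, then

$$M=-\frac{p_1}{r_1}s+\frac{p_0}{r_1^2}\Big(1-\frac{\nu}{s+\nu}\Big),\qquad \nu=\frac{\alpha p_0}{r_1}.$$

For either sign of $\nu$, the function $\nu/({\rm i}\omega+\nu)$ is the Fourier transform of a probability density. Averaging the shift inequality against this density proves the claim. If $r_1=0$, then $M=s/\alpha-s^2/(\alpha^2p_0)$, and the claim follows from $\dot Y\dot Z\ge0$. ∎

The next statement is the core of the paper. It is proved in the Appendix.

**Proposition 1.** *For every plant stable vehicle there is a multiplier (10) with the following property. Let $s={\rm i}\omega\ne0$, and let complex numbers $h,Y,Z,v,w$ satisfy*

$$Y+Z=kh,\qquad mv=Y+\beta sh,\qquad w=v+sh .$$

*Then*

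$$
|w|^2-\mu^{-2}|v|^2-\delta|w-v|^2\ge\frac2k\,\Re\big(\overline YMZ\big).
\tag{11}
$$

*Moreover, if $\mu>1$, then $|T({\rm i}\omega)|=\mu$ at exactly one $\omega>0$.*

### 4.2 Proof of Theorem 1

Here $d=0$, solutions start from rest, and $\|\cdot\|$ is the norm of $\mathcal L_2(\mathbb R)$.

*Step 1: Square integrable solutions.* Suppose that $w$ and $h$ are in $\mathcal L_2$. Then so are $v=(m+\beta)^{-1}(Y+\beta w)$ and $\dot h$. Apply (11) to the Fourier transforms and integrate. Lemma 1 and Plancherel's theorem give the first inequality in

$$
\mu^{-2}\|v\|^2+\delta\|w-v\|^2\le\|w\|^2,\qquad \|Y\|\le K\|w\| .
\tag{12}
$$

For the second, use $\hat Y=(m+\beta)\hat v-\beta\hat w$ on $|\omega|\le1$, and $\|\dot Y\|\le k\|w-v\|$ on $|\omega|\ge1$. The constant $K$ depends only on $\alpha,\beta,\kappa$.

*Step 2: Continuation.* Replace $Y$ by $Y_\lambda=\lambda Y+(1-\lambda)kh$, where $0\le\lambda<1$. Step 1 applies to $Y_\lambda$ with the same constants. Call $\lambda$ *good* if $w\in\mathcal L_2$ always implies $h\in\mathcal L_2$. The value $\lambda=0$ is good by plant stability.

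If $\lambda$ is good, we may cut off the input at time $t$. By causality, (12) then holds in the norms $\|\cdot\|_t$ for all locally square integrable inputs. Since $|Y_\lambda(h)|\ge(1-\lambda)k|h|$, we also have

$$\|h\|_t\le \frac{K}{(1-\lambda)k}\|w\|_t .$$

A solution for $\lambda'>\lambda$ is a solution for $\lambda$ with $d=-(\lambda'-\lambda)Z(h)$. By (9), it satisfies

$$
\|h\|_t\le\frac{K}{(1-\lambda)k}\Big(\|w\|_t+\|1/m\|_\infty(\lambda'-\lambda)\,k\,\|h\|_t\Big).
$$

Hence $\lambda'<1$ is good whenever $K\|1/m\|_\infty(\lambda'-\lambda)\le(1-\lambda)/2$. Each step covers a fixed fraction of the remaining distance to $1$, so every $\lambda<1$ is good.

As $\lambda\to1$, the solutions converge uniformly on bounded time intervals. Thus (12) holds in the norms $\|\cdot\|_t$ for the original range policy. This proves (5), and (6) follows by iteration.

*Step 3: Sharpness.* Let $V'(h^*)=\kappa'>0$, and drive the chain with the input $\varepsilon w$. As $\varepsilon\to0$, the solution divided by $\varepsilon$ converges on bounded intervals to the solution of the linearized chain. Any valid constant in (6) is therefore at least $\max_\omega|T({\rm i}\omega)|^N$, evaluated with slope $\kappa'$. For $\kappa'=\kappa$ this is $\mu^N$. In general there are points $h^*$ with $\kappa'$ arbitrarily close to $\kappa$, and $T({\rm i}\omega)$ is continuous in the slope. ∎

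### 4.3 Disturbances and Initial Conditions

From now on, $C$ denotes constants that may depend on the solution but not on $t$. Constants denoted by $K$ do not depend on the solution either.

**Lemma 2.** *Every solution of (8) on $t\ge0$, with locally square integrable $w$ and $d$, satisfies*

$$
\|v\|_t\le\mu\|w\|_t+(1+\mu)\|1/m\|_\infty\|d\|_t+C,\qquad
\|Y\|_t\le K\big(\|w\|_t+\|d\|_t\big)+C .
\tag{13}
$$

*If $d=0$ and $\delta>0$, then also*

$$
\|v\|_t^2+\tfrac{\delta}{2}\|w-v\|_t^2\le\|w\|_t^2+C .
\tag{14}
$$

*Proof.* Let $\chi$ be smooth, with $\chi=0$ for $t\le1$ and $\chi=1$ for $t\ge2$. Put $h^\circ=\chi h$, $v^\circ=\chi v$ and $w^\circ=v^\circ+\dot h^\circ$. These signals solve (8), starting from rest, with a disturbance $d^\circ$. All four coincide with the original signals for $t\ge2$.

Apply (9) and the finite-time form of (12), with $e=m^{-1}d^\circ$. The triangle inequality gives (13). If $d=0$ and $\delta>0$, then $\mu=1$ and $e\in\mathcal L_2$. Expanding the squares gives

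$$\|v^\circ\|_t^2+\delta\|w^\circ-v^\circ\|_t^2\le\|w^\circ\|_t^2+2\|e\|\,\|w^\circ-v^\circ\|_t ,$$

and (14) follows by Young's inequality. ∎

**Lemma 3.** *Suppose that $V'(h^*)$ exists and is positive. There are $K,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every solution with $|w|\le\varepsilon$ and $|d|\le\varepsilon(1+|v|)$ for all large $t$ satisfies $|h|+|v|\le K\varepsilon$ for all large $t$.*

*Proof.* For small $\varepsilon$, estimates (13) and equation (8) give

$$\limsup_{t\to\infty}\frac1t\Big(\|v\|_t^2+\|\dot v\|_t^2+\|Y\|_t^2+\|\dot Y\|_t^2\Big)\le K\varepsilon^2 .$$

So there are arbitrarily late unit intervals on which $|v|+|Y|\le K\varepsilon$. As $Y$ is monotone and $Y'(0)>0$, we also have $|h|\le K\varepsilon$ there.

Restart the solution from such an interval. The linearization at $h^*$ is exponentially stable by (4), and the nonlinear remainder is $o(|h|)$. Let $S(t)$ be the supremum of $|h|+|v|$ from the restart to time $t$. Variation of constants gives $S\le K\varepsilon+S/2$ as long as $S$ stays below a fixed small constant. For small $\varepsilon$, continuity then yields $S\le2K\varepsilon$ for all later times. ∎

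## 5 Stability of Traffic Flow

We return to the original variables and time unit. We will use repeatedly that $f,\dot f\in\mathcal L_2$ implies $f(t)\to0$.

### 5.1 Rings: Proof of Theorem 2

(a) Measure speeds from a common value of the range policies, and add (14) around the ring. The terms $\|\tilde v_n\|_t^2$ cancel, which leaves $\dot h_n\in\mathcal L_2$ for all $n$.

The error $e_n=v_n-V_n(h_n)$ satisfies

$$\dot e_n(t+\tau_n)+\alpha_ne_n(t)=\beta_n\dot h_n(t)-\frac{\rm d}{{\rm d}t}V_n\big(h_n(t+\tau_n)\big).$$

The right side is in $\mathcal L_2$ and the homogeneous equation is exponentially stable. Hence $e_n,\dot e_n\in\mathcal L_2$. By (1), $\dot v_n$ and $\ddot h_n$ are in $\mathcal L_2$ as well. Thus $e_n\to0$ and $\dot h_n\to0$, so $V_n(h_n)-v_1\to0$ for every $n$.

Take any two times $t,t'$. Since the sum of the headways is constant, some vehicle has $h_n(t)\ge h_n(t')$. Monotonicity of $V_n$ gives $v_1(t)\ge v_1(t')-o(1)$ as $t,t'\to\infty$. Exchanging $t$ and $t'$ shows that $v_1$ has a finite limit, which proves (a).

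(b) Choose a headway whose slope is so close to $\kappa$ that the corresponding transfer function $T$ has peak gain above one. In the open right half-plane, $|T|$ takes values above and below one. By the open mapping theorem, the image of this half-plane contains an arc of the unit circle. For large $N$ the arc contains an $N$th root of unity. The characteristic equation $T(s)^N=1$ of the ring then has a root with $\Re s>0$. ∎

### 5.2 Virtual Rings: Proof of Theorem 3

The CAV obeys (8) with $w=0$ and $d=\beta_{\rm B}(W(v_{-N})-v_0)$. The function $W$ is $1$-Lipschitz and fixes $v^*$. Together with Lemma 2, this gives

$$
\|d\|_t\le|\beta_{\rm B}|\big(\|\tilde v_{-N}\|_t+\|\tilde v_0\|_t\big),\qquad
\|\tilde v_0\|_t\le g\|d\|_t+C .
\tag{15}
$$

To prove global attractivity it suffices to show $d\in\mathcal L_2$. Indeed, Lemma 2 then puts every $\tilde v_n$ and $V_n(h_n)-v^*$ in $\mathcal L_2$, and the equations of motion do the same for their derivatives.

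(a) Applying (13) along the chain and substituting into (15) gives

$$\|d\|_t\le g|\beta_{\rm B}|(1+\mu_{-1}\cdots\mu_{-N})\|d\|_t+C .$$

Hence $d\in\mathcal L_2$.

(b)(i) The front of the loop eventually moves almost linearly and selects the frequency $\omega_{\rm H}$. The rest of the loop may move with large amplitude, and there we use the exact gain.

Let $T_*$ be the drivers' transfer function at the operating slope $V_{\rm H}'(h_{\rm H}^*)$. We claim that $|T_*({\rm i}\omega)|\le\mu_{\rm H}$, with equality at most at $\pm\omega_{\rm H}$. At the steepest slope this is the last statement of Proposition 1. At a smaller slope, use (11) with $Y=k'h$ and $Z=(k-k')h$, where $0<k'<k$. The right side is positive for $\omega\ne0$ and $h\neq 0$, so $|T_*({\rm i}\omega)|<\mu_{\rm H}$. Also $T_*(0)=1<\mu_{\rm H}$.

Put $\ell=\omega_{\rm H}/|D_0({\rm i}\omega_{\rm H})|$, and choose $\varepsilon>0$ with $\lambda(1+2\varepsilon)<1$. On the imaginary axis, $s/D_0$ is bounded and continuous, and $T_*\to0$ at infinity. We can therefore fix an integer $j$, independent of $N$, such that

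$$\|sT_*^j/D_0\|_\infty\le(1+\varepsilon)\,\ell\mu_{\rm H}^j .$$

The function $sT_*^j/D_0$ is the linearized response of $\tilde v_{-j}$ to $d$.

We have $|d|\le|\beta_{\rm B}|(v_{\max}+|\tilde v_0|)$, and $\beta_{\rm B}\to0$ as $N\to\infty$. Apply Lemma 3 successively to vehicles $0,-1,\dots,-j$. For every solution, their headway perturbations $\tilde h_n$ are eventually bounded by $K|\beta_{\rm B}|$, with $K$ independent of $N$. Consequently, given $\eta>0$, for all large $N$ the nonlinear remainders of their range policies are eventually bounded by $\eta|\tilde h_n|$.

Treat these remainders as inputs to the exponentially stable linearization of the $j+1$ vehicles. With $H_t=\sum_{n=-j}^0\|\tilde h_n\|_t$, we obtain

$$
H_t\le K\|d\|_t+K\eta H_t+C,\qquad
\|\tilde v_{-j}\|_t\le(1+\varepsilon)\ell\mu_{\rm H}^j\|d\|_t+K\eta H_t+C ,
$$

where $K$ is independent of $N$ and $\eta$. For small $\eta$ this yields

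$$\|\tilde v_{-j}\|_t\le(1+2\varepsilon)\ell\mu_{\rm H}^j\|d\|_t+C .$$

For the remaining drivers, (13) gives $\|\tilde v_{-N}\|_t\le\mu_{\rm H}^{N-j}\|\tilde v_{-j}\|_t+C$. Since $|\beta_{\rm B}|\ell\mu_{\rm H}^N\le\lambda$, substitution into (15) leads to

$$\|d\|_t\le\big(\lambda(1+2\varepsilon)+g|\beta_{\rm B}|\big)\|d\|_t+C .$$

The coefficient is below one for large $N$, so $d\in\mathcal L_2$.

(b)(ii) Now $T_*$ is the transfer function at the steepest slope. The characteristic equation of the virtual ring is

$$
1+\frac{\beta_{\rm B}s}{D_0(s)}\big(1-T_*(s)^N\big)=0 .
\tag{16}
$$

Let $\vartheta=-T_*'({\rm i}\omega_{\rm H})/T_*({\rm i}\omega_{\rm H})$. The modulus of $T_*$ attains its maximum over the closed right half-plane at ${\rm i}\omega_{\rm H}$. Its tangential derivative vanishes there, so $\vartheta$ is real. Hopf's boundary lemma for $\log|T_*|$ gives $\vartheta>0$.

Substitute $s={\rm i}\omega_{\rm H}+z/N$. Locally uniformly in $z$, the left side of (16) equals

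$$1-\lambda{\rm e}^{{\rm i}\varphi_N}{\rm e}^{-\vartheta z}+o(1)$$

for some phases $\varphi_N\in[0,2\pi]$. Along any subsequence on which these phases converge, the limit function has a zero with $\Re z=\log(\lambda)/\vartheta>0$. By Hurwitz's theorem, (16) has a root with $\Re s>0$ for all large $N$. ∎

## 6 Conclusions

For the delayed optimal velocity model without acceleration limits, a linear calculation at the steepest slope of the range policy gives the exact worst-case $\mathcal L_2$ amplification of any plant stable driver. Strictly string stable drivers with a common equilibrium speed can be mixed freely on a ring without creating persistent waves. In a long virtual ring of identical string unstable drivers cruising at their steepest slope, backward feedback gives global convergence up to the linear limit (7), apart from a vanishing relative margin.

The proof relies on the range policy being the only nonlinearity of a driver, and on one delay acting on all terms of that driver's response. Acceleration limits, nonlinear responses to the speed difference, and the exact global threshold of short virtual rings remain open.

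## Appendix

We prove Proposition 1. Throughout, $\tau=1$, $s={\rm i}\omega$ and $x=\omega^2$. By conjugate symmetry it suffices to take $\omega>0$. A subscript $x$ denotes differentiation with respect to $x$. For a chosen frequency $\omega_0$ we write

$$x_0=\omega_0^2,\qquad c=\cos\omega_0,\qquad b=\frac{\sin\omega_0}{\omega_0},$$

with $b=1$ if $\omega_0=0$. The polynomial $c-bs$ agrees with the delay ${\rm e}^{-s}$ at $\omega_0$. Its squared error is

$$E=|c-bs-{\rm e}^{-s}|^2=1+c^2+b^2x-2b\,\omega\sin\omega-2c\cos\omega .$$

### A Tangent Inequality

**Lemma 4.** *Let $0\le\omega_0<\pi/2$ and*

$$R=a_0+a_1x+\frac{a_2}{x}-2a_3\,\omega\sin\omega-2a_4\cos\omega ,$$

*where $a_3c\ge a_4b$ and $a_2\ge0$, with $a_2=0$ if $\omega_0=0$. Then, for all $\omega>0$,*

$$R(\omega)\ge R(\omega_0)+R_x(\omega_0)(x-x_0)+\frac{a_4}{c}E(\omega).$$

*Proof.* Both $E$ and $E_x$ vanish at $\omega_0$. The function $R-(a_4/c)E$ is the sum of an affine function of $x$, the convex function $a_2/x$, and a nonpositive multiple of $f=\omega\sin\omega$. It remains to show that $f$, as a function of $x$, lies below its tangent at $x_0$.

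The derivative $f_x=\frac12\big(\frac{\sin\omega}{\omega}+\cos\omega\big)$ decreases on $0\le\omega\le\pi$, so $f$ is concave in $x$ there. The tangent has nonnegative intercept and slope $(b+c)/2\ge1/\pi$. For $\omega\ge\pi$ it is therefore at least $x/\pi\ge\omega\ge f$. ∎

### Reduction to a Scalar Inequality

Put $\rho=\mu^{-2}$ and $\theta=1-\rho$. By the definition of $\mu$,

$$
F=\frac{|D|^2-\rho|A|^2}{x}=x-2\gamma\omega\sin\omega-2k\cos\omega+\gamma^2-\rho\beta^2+\frac{\theta k^2}{x}\ge0 .
\tag{17}
$$

The constraints in Proposition 1 give $mv=Ah-Z$ and $mw=Dh-Z$. Hence

$$
|m|^2\Big(|w|^2-\rho|v|^2-\frac2k\Re(\overline YMZ)\Big)=xF|h|^2-2\Re(\overline ZQ_1h)+Q_2|Z|^2 ,
\tag{18}
$$

where

$$Q_1=D-\rho A+|m|^2\overline M,\qquad Q_2=\theta+\frac2k|m|^2\,\Re M>0 .$$

This form is nonnegative exactly when its determinant $\Delta=xFQ_2-|Q_1|^2$ is nonnegative. From $D-A=sm$ we have

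$$
D-\rho A=sm+\theta A,\qquad |D-\rho A|^2=\theta xF+\rho x|m|^2 .
\tag{19}
$$

Expanding $|Q_1|^2$ with these identities gives

$$\frac{\Delta}{|m|^2}=\frac2k\,xF\,\Re M-|mM-s|^2+\theta x-2\theta\,\Re(AM).$$

For the multiplier (10),

$$mM-s=\frac{s^2{\rm e}^s(p-{\rm e}^{-s})}{r},\qquad \Re(AM)=\frac{x\big(kp_0-\beta\Re(p\overline r)\big)}{|r|^2}.$$

Therefore $\Delta=x^2|m|^2R/|r|^2$, with

$$
R=\frac{2p_0}{k}\Big(F-\frac{\theta k^2}{x}\Big)-|p-{\rm e}^{-s}|^2+\theta\,\frac{|r|^2+2\beta\Re(p\overline r)}{x}.
\tag{20}
$$

The last numerator is affine in $x$ and equals $p_0^2(\gamma^2-\beta^2)$ at $x=0$. So $R$ has the form in Lemma 4, with

$$
a_2=\theta p_0^2(\gamma^2-\beta^2)\ge0,\qquad a_3=\frac{2\gamma p_0}{k}-p_1,\qquad a_4=p_0 .
\tag{21}
$$

Plant stability enters as follows. By (4), $\gamma/k>\tan(\Omega)/\Omega$. Thus there is $\omega_1\in(\Omega,\pi/2)$ with $\tan(\omega_1)/\omega_1=\gamma/k$. It satisfies

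$$
\gamma<\omega_1\sin\omega_1,\qquad\text{and}\qquad \gamma c\ge kb\ \text{ whenever }0\le\omega_0\le\omega_1 .
\tag{22}
$$

### String Stable Vehicles

Let $\mu=1$, so that $\theta=0$ and $F=P$. Choose $\omega_0$ to minimize $P$ on $[0,\omega_1]$. By (22),

$$P_x(\omega_1)=1-\gamma\,\frac{\sin\omega_1}{\omega_1}>0 .$$

Hence either $\omega_0$ is interior and $P_x(\omega_0)=0$, or $\omega_0=0$ and $P_x(0)\ge0$. In both cases Lemma 4, applied to $P$, gives $P\ge(k/c)E$.

Take $p=c-bs$. Since $|m|^2\delta|w-v|^2\le xP|h|^2/2$, it is enough to show that the form (18) is nonnegative with $F$ replaced by $P/2$. For $\theta=0$ we have $|Q_1|=|m|\,|mM-s|$, so its determinant is

$$\frac{x^2|m|^2}{|r|^2}\Big(\frac ckP-E\Big)\ge0 .$$

This proves (11) for $\mu=1$.

### String Unstable Vehicles

Let $\mu>1$, and let $\omega_0>0$ be a frequency at which the peak is attained.

*Location of the peak.* The function $L(\omega)=|k+{\rm i}\gamma\omega|/\omega^2$ is strictly decreasing. The argument of $k+{\rm i}\gamma\omega_1$ is $\omega_1$, and $L(\omega_1)=\gamma/(\omega_1\sin\omega_1)<1$. For $\omega\ge\omega_1$, the triangle inequality gives

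$$|T({\rm i}\omega)|\le\frac{|k+{\rm i}\beta\omega|}{|k+{\rm i}\gamma\omega|}\cdot\frac{L(\omega)}{1-L(\omega)},$$

with equality at $\omega_1$. The right side is strictly decreasing, because $\beta<\gamma$. Thus $\omega_0\le\omega_1$, and $\gamma c\ge kb$ by (22).

Both $F$ and $F_x$ vanish at $\omega_0$, so Lemma 4 gives $F\ge(k/c)E$. Moreover, $E>0$ for $\omega\neq\omega_0$, since then $|c-bs|\ne1$. The peak frequency is therefore unique.

*Choice of the multiplier.* Put

$$\xi=cx_0-\theta k,\qquad \zeta=bx_0-\theta\gamma .$$

Then $\gamma\xi-k\zeta=x_0(\gamma c-kb)\ge0$, that is, $\zeta\le\gamma\xi/k$. From (17),

$$F_x(\omega_0)=1-\gamma(b+c)+kb-\frac{\theta k^2}{x_0^2}.$$

The equation $F(\omega_0)-x_0F_x(\omega_0)=0$ can be rearranged to

$$\frac{2k}{x_0}\,\xi+\gamma\zeta=\rho(\gamma^2-\beta^2)+x_0(\gamma c-kb)>0 .$$

Together with $\zeta\le\gamma\xi/k$, this forces $\xi>0$. We choose

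$$
p(s)=\frac{\rho x_0\,(\xi-\zeta s)}{\xi^2+\zeta^2x_0}.
\tag{23}
$$

Then $p_0>0$ and $p_1\le\gamma p_0/k$. By (21), $a_3\ge\gamma p_0/k\ge a_4b/c$, so Lemma 4 applies to $R$.

*Contact at the peak.* At $s={\rm i}\omega_0$ we have

$$p=\frac{\rho x_0}{\xi+\zeta s},\qquad D-\rho A=\rho\alpha s-(\xi+\zeta s).$$

It follows that

$$\frac sM=\alpha+\frac sp=\frac{D-\rho A}{\rho s},\qquad\text{that is,}\qquad M=-\frac{\rho x_0}{D-\rho A}.$$

By (19), $|D-\rho A|^2=\rho x_0|m|^2$ at this frequency. Hence $|m|^2\overline M=-(D-\rho A)$, and $Q_1$ vanishes at $\omega_0$.

Both terms of $\Delta=xFQ_2-|Q_1|^2$ now vanish to second order at $\omega_0$, and so does $R$. Lemma 4 gives $R\ge(p_0/c)E\ge0$ at all frequencies. The form (18) is therefore nonnegative, which is (11) with $\delta=0$. ∎
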